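# Communication Cost versus Precision in Decentralized Optimization: A Square-Root Law for Semialgebraic Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $N$ agents that minimize a sum of smooth, strongly convex functions of $n$ variables. They exchange $m$ bounded real scalars per iteration, each subject to a worst-case perturbation of size $\sigma$. We allow continuous time-invariant algorithms that work from every initial state, have ultimately bounded states, and are semialgebraic of bounded complexity, with coefficients tuned freely to $\sigma$. For every strongly connected network and every total budget $m$, the smallest achievable error is of order $1$, $\sqrt\sigma$ or $\sigma$ as $\sigma\to0$. A primal algorithm with network coding attains order $\sqrt\sigma$ as soon as every directed cut carries $n$ scalars. No algorithm in the class improves this order until $m$ reaches $2(N-1)n$, the cost of dual decomposition. Corresponding laws are proved for undirected link budgets, and for sparse problems on complete networks.

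**Keywords:** Decentralized optimization, Dual decomposition, Communication cost, Network coding

## 1. INTRODUCTION

Communication is often the main expense when a network of agents solves an optimization problem. Terelius et al. (2011) measure it by the number of real scalars sent per iteration. By adding up multipliers inside the network, their dual algorithm reaches the cost $2(N-1)n$ on every topology. They compare it with the primal algorithm of Nedić and Ozdaglar (2009), which for a constant step size only approaches a neighborhood of the solution.

On a directed circle, however, the primal algorithm needs only $Nn$ scalars, and its neighborhood can be made as small as we like. What do the additional scalars of the dual algorithm buy, and what can be done with a budget in between?

We show that they buy precision, and that the improvement in order comes all at once. Suppose that the scalars have unit range and are perturbed by at most $\sigma$, for example by rounding. For smooth, strongly convex objectives and the algorithms of Section 2, the best error on a circle has the following order.

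| Scalars per iteration | Error | Attained by |
|---|---|---|
| $m<Nn$ | $1$ | no communication |
| $Nn\le m<2(N-1)n$ | $\sqrt\sigma$ | primal algorithm |
| $m\ge 2(N-1)n$ | $\sigma$ | dual algorithm |

Only the first threshold depends on the topology. Removing a single scalar from the budget of the dual algorithm thus asymptotically costs at least half of the correct digits. This lower bound, Theorem 9, covers nonlinear and nonsmooth updates with arbitrarily large gains.

Lower bounds in decentralized optimization usually concern communication rounds, e.g., Scaman et al. (2017), or memory, e.g., Malitsky and Tam (2023). The closest earlier results concern exact solutions. Marschak and Reichelstein (1998) count the real variables exchanged at equilibrium, and show that price mechanisms are minimal for their class of objectives. Donato Ridgley et al. (2021) observe that exact, initialization-free Laplacian methods with one communicated vector give up internal stability. Tree packing also appears in the computation of sums, see Zhou and Sun (2026) and Yang (2026), whose bandwidth formula contains the partition expression of our dense case.

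The $O(\alpha)$ bias of the primal algorithm with step size $\alpha$ is known from Yuan et al. (2016), and its sensitivity to rounding from Nedić et al. (2008). We show that the resulting error $\sqrt\sigma$ is attainable under the cut condition alone, and that no algorithm in our class improves its order below the cost of dual decomposition. The trade of precision for cost resembles that of approximate bilinear algorithms in Bini (1980).

Section 2 defines the model. Sections 3 and 4 construct and analyze the algorithms, and Section 5 proves the lower bounds. They are combined in Section 6 and illustrated in Section 7.

## 2. PROBLEM FORMULATION

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, seek the solution $x^*$ of

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\sum_{i=1}^N f^i(x_{J_i}),\tag{1}$$

where $J_i\subseteq\{1,\dots,n\}$. Coordinate $k$ is shared by the agents $S_k:=\{i:k\in J_i\}$, and we assume $|S_k|\ge2$. The problem is *dense* if $S_k=\mathcal V$ for all $k$. An agent with $J_i=\emptyset$ is a relay.

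Fix $0<\mu\le L$. A problem is *admissible* if each $f^i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has its minimizer in $[-1,1]^{J_i}$. The solutions $x^*$ are then uniformly bounded. The *test problems* are

$$f^i(y)=\tfrac\mu2\|y-\theta_i\|_2^2,\qquad \theta\in\Theta:=\prod_i[-1,1]^{J_i}.$$

A norm without a subscript is the maximum norm, or an operator norm induced by it.

The *message graph* $\mathcal H=(\mathcal V,\mathcal A)$ is a directed multigraph without loops. Each arc carries one scalar per iteration, so the communication cost is $m=|\mathcal A|$. Let $\deg^-(U)$ count the arcs entering $U\subseteq\mathcal V$, and let $\mathcal A_i$ be the set of arcs entering or leaving $i$.

If $w_e$ is sent on arc $e$, then $u_e=w_e+\nu_e$ is received, where $|\nu_e|\le\sigma\le1$. Agent $i$ has a state $s_i\in\mathbb R^{b_i}$ and receives a vector $u_i$. An algorithm consists of maps

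$$\begin{aligned}
w_e(t)&=\psi_e(f^i,s_i(t),u_i(t)),\qquad e\text{ leaving }i,\\
s_i(t+1)&=\Phi_i(f^i,s_i(t),u_i(t)),\\
x^i(t)&=\xi_i(f^i,s_i(t),u_i(t)).
\end{aligned}\tag{2}$$

The arcs are used in an order fixed by the algorithm, and $\psi_e$ reads only arcs that precede $e$. The lower bounds therefore permit several hops per iteration. Our algorithms use only one.

The *error* of an algorithm is the supremum of

$$\limsup_{t\to\infty}\ \max_i\|x^i(t)-x^*_{J_i}\|$$

over all admissible problems, initial states and noise sequences. We make three assumptions, which concern only the test problems.

**Assumption 1. (Continuity).** The maps in (2) are continuous functions of $(\theta_i,s_i,u_i)$.

**Assumption 2. (Bounded Signals).** There is an $R$ such that, for every $\theta\in\Theta$, every noise-free trajectory satisfies $\limsup_t\|s(t)\|<R$ and $\limsup_t\|w(t)\|\le1$.

**Assumption 3. (Bounded Complexity).** We have $b_i\le K$, and the graph of each map in (2), as a function of $(\theta_i,s_i,u_i)$, is a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$.

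Let $\varepsilon_K(\mathcal H,\sigma)$ be the infimum of the error over all such algorithms. The coefficients and $R$ may depend arbitrarily on the network and on $\sigma$, while $K$ stays fixed.

*Remark 1.* On the test problems, gradients, proximal maps and dual subproblems are affine. Assumption 3 therefore covers any fixed finite formula built from these, arithmetic operations, roots, maxima and minima, however its parameters are tuned. It excludes the folded analog codes of Shannon (1949) when the number of folds grows as $\sigma\to0$.

*Remark 2.* A clock or a shrinking quantizer range, as in Magnússon et al. (2020), counts as part of the state. It must then also be allowed to start from an arbitrary value.

## 3. CODED PRIMAL ALGORITHM

For each distinct set $S$ among the $S_k$, let $n_S$ be the number of coordinates with $S_k=S$. We say that $\mathcal H$ satisfies the *path condition* if it has arc-disjoint subgraphs $\mathcal H_S$ such that $\mathcal H_S$ contains $n_S$ arc-disjoint paths from $j$ to $i$, for each pair of distinct $i,j\in S$. For dense problems, Menger's theorem turns this into

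$$\deg^-(U)\ge n\qquad\text{for all }\emptyset\ne U\subsetneq\mathcal V.\tag{3}$$

Such a graph need not split into $n$ strongly connected spanning subgraphs, so we mix the coordinates. We use the generic coefficients of Koetter and Médard (2003). Fix $S$, give each $i\in S$ a vector $x^i\in\mathbb R^{n_S}$, and store a scalar $w_e$ at the tail of each arc of $\mathcal H_S$. Consider

$$w^+=Fu+\sum_{j\in S}E_jx^j,\qquad (x^i)^+=(I-M_i)x^i+B_iu,\tag{4}$$

where

$$G_{ij}:=B_i(I-F)^{-1}E_j,\qquad M_i:=\sum_{j\in S}G_{ij}.$$

The free coefficients are the entries $F_{ee'}$ with $e'$ entering the tail of $e$, the rows of $E_j$ for arcs leaving $j$, and the columns of $B_i$ for arcs entering $i$. All other entries vanish, so the iteration is local. Without noise $u=w$, and we write (4) as $s^+=As$.

**Lemma 1.** Under the path condition, the coefficients can be chosen so that $A^t\to V\Pi$ with $\Pi V=I$, where the $x^i$-block of $V$ is the identity and the $x^i$-block of $\Pi$ is invertible, for every $i\in S$.

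*Proof.* Let $Vy$ be the state with all $x^i=y$ and $w=(I-F)^{-1}\sum_jE_jy$. Then $AV=V$. Let $\mathcal L:=\operatorname{diag}(M_i)-(G_{ij})$, and let $\mathcal L^{(j)}$ be $\mathcal L$ without block row and column $j$.

For $i\ne j$, unit coefficients along $n_S$ arc-disjoint paths from $j$ to $i$ give $G_{ij}=I$. Hence each $\det G_{ij}$ is a nonzero rational function, and all these matrices are invertible for generic coefficients. Setting $E_l=0$ for $l\ne j$ then gives $\mathcal L^{(j)}=\operatorname{diag}(G_{ij})_{i\ne j}$. Thus each $\det\mathcal L^{(j)}$ is also a nonzero rational function.

Next, fix $o\in S$ and take generic coefficients with $\|F\|<1$. Set $B_o=0$. For $i\ne o$, set $E_i=0$ and replace $B_i$ by $G_{io}^{-1}B_i$. The iteration becomes

$$(x^o)^+=x^o,\qquad w^+=Fw+E_ox^o,\qquad (x^i)^+=B_iw.$$

It is block triangular, and all but $n_S$ of its eigenvalues lie in the open unit disc. A small generic change of the coefficients preserves this property and makes every $\mathcal L^{(j)}$ invertible. Since still $AV=V$, we get $A^t\to V\Pi$ with $\Pi A=\Pi$ and $\Pi V=I$.

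A row vector $((\pi_i),\omega)$ fixed by $A$ satisfies $\omega=\sum_i\pi_iB_i(I-F)^{-1}$ and $\pi\mathcal L=0$. If some $\pi_j=0$, invertibility of $\mathcal L^{(j)}$ gives $\pi=0$ and $\omega=0$. Hence the $x^j$-block of $\Pi$ is invertible. □

We run these iterations side by side for all $S$, and keep the notation $A,V,\Pi$ for the direct sums. Agent $i$ now holds $x^i\in\mathbb R^{J_i}$. Its block of $\Pi$ vanishes outside the rows $J_i$, which form an invertible matrix $\Pi_i$. The *coded primal algorithm* adds

$$-\alpha\,\Pi_i^{-1}\nabla f^i(x^i)\tag{5}$$

to the update of $x^i$. This is a matrix version of the left-eigenvector correction in Mai and Abed (2016).

## 4. CONVERGENCE ANALYSIS

The constants in this section depend on the network, the sets $J_i$, $\mu$ and $L$, but not on $\alpha$, $\sigma$ or the admissible problem. Both algorithms below are affine on the test problems, so Assumptions 1 and 3 hold for a fixed $K$.

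For small $\sigma$, the proofs also bound the states and messages ultimately by a constant $M$, even with noise. Sending $w_e/M$ then gives Assumption 2, and only replaces $\sigma$ by $M\sigma$.

**Proposition 2.** Under the path condition, $\varepsilon_K(\mathcal H,\sigma)=O(\sqrt\sigma)$ for all sufficiently large $K$.

*Proof.* Let $y=\Pi s$ and $z=s-Vy$. By (5), the update of $y$ subtracts $\alpha$ times the sum of the gradients $\nabla f^i(x^i)$, padded with zeros, and adds a noise term. Moreover, $x^i-y_{J_i}$ is a block of $z$.

Choose a norm $\|\cdot\|_*$ in which $A-V\Pi$ has norm $a<1$, and put $Y=\|y-x^*\|_2$ and $Z=\|z\|_*$. The function $f$ is $\mu$-strongly convex with an $NL$-Lipschitz gradient. For $\alpha\le1/(NL)$ we therefore have

$$\begin{aligned}
Y^+&\le(1-\alpha\mu)Y+C\alpha Z+C\sigma,\\
Z^+&\le aZ+C\alpha(1+Y+Z)+C\sigma.
\end{aligned}$$

For small $\alpha$, the quantity $\Lambda:=Y+2C\alpha Z/(1-a)$ satisfies

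$$\Lambda^+\le(1-\alpha\mu/2)\Lambda+C'(\alpha^2+\sigma).$$

Thus $\limsup Y=O(\alpha+\sigma/\alpha)$, and the inequality for $Z$ gives $\limsup Z=O(\alpha+\sigma)$. Take $\alpha=\sqrt\sigma$. □

We say that $\mathcal H$ satisfies the *tree condition* if each coordinate $k$ has an owner $o_k\in S_k$, a tree directed from $o_k$ to all of $S_k$, and a tree directed from all of $S_k$ to $o_k$, with all $2n$ trees arc-disjoint.

**Proposition 3.** Under the tree condition, $\varepsilon_K(\mathcal H,\sigma)=O(\sigma)$ for all sufficiently large $K$.

*Proof.* We run the dual algorithm of Terelius et al. (2011). Agent $j\in S_k\setminus\{o_k\}$ updates the multiplier of the constraint $x_k^{o_k}=x_k^j$. One tree forwards $x_k^{o_k}$, and the other accumulates the sum of the multipliers.

The constraints are linearly independent, so the dual function $q$ is strongly concave with a Lipschitz gradient. The subproblem solutions are Lipschitz in the multipliers. Once the initial buffer contents have left the trees,

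$$\lambda(t+1)=\lambda(t)+\alpha\nabla q(\lambda(t))+\alpha\rho(t),$$

where $\|\rho(t)\|_2\le C\sigma+C\max_{l\le D}\|\lambda(t-l)-\lambda(t)\|_2$ and $D$ bounds the delays.

Put $Y(t)=\|\lambda(t)-\lambda^*\|_2$, where $\lambda^*$ maximizes $q$ and is uniformly bounded. Each step has length $O(\alpha\sigma+\alpha\max_{l\le D}Y(t-l))$. Hence, for small $\alpha$ and large $t$,

$$Y(t+1)\le(1-c\alpha)Y(t)+C'\alpha^2\max_{l\le2D}Y(t-l)+C'\alpha\sigma.$$

Fix such an $\alpha\le c/(2C')$. Then $Y$ is bounded and $\limsup Y\le2C'\sigma/c$. The subproblem solutions are therefore ultimately within $O(\sigma)$ of $x^*$. □

## 5. LOWER BOUNDS

Throughout this section, $\varepsilon$ is any positive upper bound on the error of the algorithm. We use only the test problems, whose solutions have the form

$$x^*=X\theta,\qquad (X\theta)_k=\sum_{i\in S_k}a_{ik}\theta_{ik},\qquad a_{ik}\ge\frac1N,\qquad\sum_{i\in S_k}a_{ik}=1.\tag{6}$$

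We may *merge* a group of agents into one. Its members use a common value of $\theta_{ik}$ for each $k$, its internal arcs are noise-free, and one member reports each coordinate. This preserves the error bound, Assumptions 1 and 2, and the form (6) with the original $N$. It preserves Assumption 3 with a bound depending only on $K$, $\mathcal H$ and $n$. The lemmas below also apply after merging.

Write $\Phi_\theta$ for the noise-free update of the whole network. An *equilibrium* is a pair $(\theta,s)$ with $\Phi_\theta(s)=s$. Since it is a possible initial state, its outputs are $\varepsilon$-accurate. Under Assumption 2 it also has $\|s\|<R$ and $\|w\|\le1$.

### 5.1 Equilibria and Cuts

We use the following theorem of Horn (1970). Let $C_0\subset C_1\subset C_2$ be nonempty convex sets in a Banach space, with $C_0,C_2$ compact and $C_1$ open in $C_2$. Let $\Psi$ be continuous on $C_2$. Suppose that, for some $l\ge1$, $\Psi^t(C_1)\subset C_2$ for $1\le t<l$ and $\Psi^t(C_1)\subset C_0$ for $l\le t<2l$. Then $\Psi$ has a fixed point in $C_0$.

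**Lemma 4.** Let Assumptions 1 and 2 hold, and let $\Theta_0\subseteq\Theta$ be nonempty, compact and convex. There is a closed ball $\mathcal B$ in the state space $\mathbb R^b$ with the following property. Every continuous $\Psi:\Theta_0\times\mathcal B\to\Theta_0\times\mathbb R^b$ that is sufficiently uniformly close to $T(\theta,s):=(\theta,\Phi_\theta(s))$ has a fixed point.

*Proof.* Every orbit of $T$ enters the relatively open set $O=\Theta_0\times\{\|s\|<R\}$ at a positive time. The first such time is bounded on each compact set. Hence $\Omega:=\bigcup_{t\ge0}T^t(\bar O)$ is a finite union of compact sets, and it is forward invariant.

Choose a closed ball $\mathcal B_0$ with $\Omega\subset\Theta_0\times\operatorname{int}\mathcal B_0$, and a larger open ball $\mathcal B_1$. For some $l$, we have $T^t(\Theta_0\times\bar{\mathcal B}_1)\subset\Omega$ for all $t\ge l$. Choose $\mathcal B$ so that $\Theta_0\times\operatorname{int}\mathcal B$ contains $\Theta_0\times\bar{\mathcal B}_1$ and all its iterates.

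Horn's conditions hold for the products of $\Theta_0$ with these three balls. They involve finitely many iterates and hold with a positive margin, so they also hold for $\Psi$. □

**Proposition 5.** Let Assumptions 1 and 2 hold. If $\deg^-(U)$ is smaller than the number of coordinates shared between $U$ and its complement, then $\varepsilon\ge1/N$.

*Proof.* Merge $U$ and its complement into agents 1 and 2, and let $J=J_1\cap J_2$. Let $\Theta_0$ consist of the $\theta$ whose entries vanish, except for $\vartheta=(\theta_{2k})_{k\in J}\in[-1,1]^J$.

The continuous map $(s_1,u_1)\mapsto(\Phi_1-s_1,x^1_J)$ goes from dimension $b_1+\deg^-(U)$ to the larger dimension $b_1+|J|$. On a compact set it is therefore a uniform limit of nowhere vanishing continuous maps $(\tilde\rho,\tilde x)$. Indeed, a polynomial approximation has an image of measure zero, which a small translation moves off the origin.

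For a close approximation and small $\tau>0$, Lemma 4 gives a fixed point of

$$(\vartheta,s_1,s_2)\mapsto\big(\operatorname{proj}_{[-1,1]^J}(\vartheta-\tau\tilde x),\ s_1+\tilde\rho,\ \Phi_2\big).$$

At this point $\tilde\rho=0$, so some $\tilde x_k\ne0$. This forces $|\vartheta_k|=1$ and $\vartheta_k\tilde x_k<0$.

Let the approximations converge and take a subsequence. We obtain an equilibrium with $|\vartheta_k|=1$ and $\vartheta_kx^1_k\le0$. But $\vartheta_kx_k^*\ge1/N$ by (6). □

The next lemma is a noisy form of the cut-and-paste argument of communication complexity, e.g., Alon et al. (2017).

**Lemma 6.** Let $(\theta,s)$ and $(\theta',s')$ be equilibria with $|w_e-w'_e|\le\sigma$ for all $e\in\mathcal A_i$. Let $\theta''$ be $\theta$ with $\theta_i$ replaced by $\theta_i'$. Then

$$\|(X\theta''-X\theta')_{J_i}\|\le2\varepsilon,\qquad \|(X\theta''-X\theta)_{J_j}\|\le2\varepsilon\quad(j\ne i).$$

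In particular, $X\theta=X\theta'$ implies $\|\theta_i-\theta_i'\|\le2N\varepsilon$.

*Proof.* On the problem $\theta''$, start agent $i$ at $s_i'$ and each other agent $j$ at $s_j$. Apply the constant noise $w_e'-w_e$ on arcs entering $i$, and $w_e-w_e'$ on arcs leaving $i$.

By induction over the arcs, agent $i$ behaves as in the second equilibrium and the others as in the first. Each output is thus constant and $\varepsilon$-accurate for two problems, which proves the inequalities. The last claim follows from $(X\theta''-X\theta)_k=a_{ik}(\theta'_{ik}-\theta_{ik})$ for $k\in J_i$. □

### 5.2 The Square-Root Bound

We use the following facts about semialgebraic sets, see van den Dries (1998).

- A fixed first-order formula, applied to sets of bounded complexity, defines a set of bounded complexity, whatever its real parameters.
- Almost every fiber of a semialgebraic map $Z\to\mathbb R^b$ has dimension at most $\dim Z-b$.
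- For nonempty $Z$, we have $\dim(\bar Z\setminus Z)<\dim Z$.
- A semialgebraic map does not increase dimension, and on a cube it is $C^2$ outside a set of smaller dimension.

Below, "bounded" means bounded in terms of $K$, $\mathcal H$ and $n$ only.

An agent with memory can have many equilibria for the same incoming messages. The next lemma shows that we can select equilibria so that this adds no dimensions. The perturbation argument is related to the stabilization obstruction of Brockett (1983).

**Lemma 7.** Under Assumptions 1–3, there is a semialgebraic choice $\theta\mapsto s(\theta)$ of equilibria, of bounded complexity, such that for every $i$,

$$\dim\{(\theta_i,s_i(\theta),u_i(\theta)):\theta\in\Theta\}\le|J_i|+\deg^-(i).$$

*Proof.* Apply the fiber bound to $(\tau,\theta_i,s_i,u_i)\mapsto(\Phi_i-s_i)/\tau$, for $\tau>0$. It gives a vector $\eta_i$ such that

$$Z_i:=\{(\tau,\theta_i,s_i,u_i):\tau>0,\ \Phi_i-s_i=\tau\eta_i\}$$

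has dimension at most $1+|J_i|+\deg^-(i)$. Put $\eta=(\eta_i)_i$. Let $\mathcal Z$ be the set of $(\theta,s)$ for which $(0,\theta,s)$ lies in the closure of

$$\{(\tau,\theta',s'):\tau>0,\ \Phi_{\theta'}(s')-s'=\tau\eta\}.$$

By continuity, $\mathcal Z$ consists of equilibria, and its fiber over each $\theta$ is compact. The fiber is nonempty, since Lemma 4 gives fixed points of $\Phi_\theta-\tau\eta$ in a fixed ball for all small $\tau$.

Let $s(\theta)$ be the lexicographically smallest point of the fiber. This is a fixed first-order definition, so its complexity is bounded. By continuity again, $(0,\theta_i,s_i(\theta),u_i(\theta))\in\bar Z_i\setminus Z_i$, which has the required dimension. □

The following regularity statement is of a standard kind, compare Yomdin and Comte (2004).

**Lemma 8.** Let $h:[-1,1]^p\to[-1,1]^q$ be semialgebraic. There is a $C\ge1$, depending only on $p$, $q$ and the complexity of $h$, and a cube $\{\|\theta-\theta^0\|\le1/C\}$ in the domain, on which $h$ is $C^2$ with $\|Dh\|,\|D^2h\|\le C$.

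*Proof.* On each line parallel to an axis, each component of $h$ has a bounded number of intervals of monotonicity. Fubini's theorem therefore bounds $\int\|Dh\|$. By Markov's inequality, there is a bounded $C_1$ such that the open set $\Omega$ where $h$ is locally $C^2$ and $\|Dh\|<C_1$ has at least half the volume of the domain.

The set $\Omega$ has bounded complexity, so its boundary lies in the zero set of a nonzero polynomial of bounded degree. Within the domain, the $r$-neighborhood of such a zero set has volume $O(r)$, uniformly in the coefficients (Wongkew, 1993). Hence $\Omega$ contains a closed cube whose side is bounded below.

Rescale this cube and repeat the argument for $Dh/C_1$. □

For a partition $\mathcal P$ of $\mathcal V$, let $m(\mathcal P)$ count the arcs between different parts, and let $p_k$ count the parts that meet $S_k$. We can now prove the main lower bound.

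**Theorem 9.** There is a $c>0$, depending only on $K$, $\mathcal H$ and $n$, such that every algorithm satisfying Assumptions 1–3 has $\varepsilon\ge c\sigma$ for $0<\sigma\le1$. If some partition satisfies

$$m(\mathcal P)<2\sum_{k=1}^n(p_k-1),\tag{7}$$

then $\varepsilon\ge c\sqrt\sigma$.

*Proof.* Take a partition with $p:=\sum_kp_k>n$, and merge each part. Then $\Theta=[-1,1]^p$ and $\dim\ker X=p-n$.

Let $w(\theta)$ and $x^i(\theta)$ be the messages and outputs at the equilibria of Lemma 7. Apply Lemma 8 to

$$h(\theta):=\Big(w(\theta),\ \big(\varepsilon^{-1}(x^i(\theta)-(X\theta)_{J_i})\big)_i\Big).$$

The resulting $C$ is independent of $\varepsilon$, which enters only as a coefficient. We show that

$$\varepsilon<\frac{\sqrt\sigma}{4NpC}\tag{8}$$

implies both $\varepsilon>\sigma/(3NC)$ and $m(\mathcal P)\ge2(p-n)$. The first claim of the theorem then follows by taking the partition into single agents, and the second by taking the partition in (7).

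*Step 1: The messages respond to every direction in $\ker X$.* Put $W=Dw(\theta^0)$ and $r=3N\varepsilon$. By (8), $r\le1/C$ and $Cr^2\le\sigma$.

Let $v\in\ker X$ with $\|v\|=1$. The problems $\theta^0$ and $\theta^0+rv$ have the same solution, but differ by more than $2N\varepsilon$ at some agent. Lemma 6 gives

$$\sigma<\|w(\theta^0+rv)-w(\theta^0)\|.$$

The right side is at most $Cr$, so $\varepsilon>\sigma/(3NC)$. By Taylor's formula it is also at most $r\|Wv\|+Cr^2/2$. Hence

$$\|Wv\|\ge\frac{\sigma}{2r}\|v\|\qquad\text{for all }v\in\ker X.$$

Choose a set $\mathcal I$ of $p-n$ arcs that maximizes the absolute determinant of $W_{\mathcal I}$ restricted to $\ker X$. By Cramer's rule, on $\ker X$ every row of $W$ is a combination of these rows with coefficients in $[-1,1]$. Thus

$$\|W_{\mathcal I}v\|\ge\frac{\sigma}{2rp}\|v\|\qquad\text{for all }v\in\ker X.\tag{9}$$

*Step 2: These messages are independent of each agent's output.* Fix $i$, and let $\tilde X$ be $X$ with the rows $J_i$ replaced by $Dx^i(\theta^0)$. The bound on $Dh$ gives $\|\tilde X-X\|\le C\varepsilon$. We claim that the $p$ rows of $\tilde X$ and $W_{\mathcal I}$ are linearly independent.

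Otherwise they annihilate some $z\in\mathbb R^p$ with $\|z\|=1$. Then $\|Xz\|\le C\varepsilon\le1/2$. Define $v\in\ker X$ by $v_{jk}=z_{jk}-(Xz)_k$. We have $\|v\|\ge1/2$ and

$$\|W_{\mathcal I}v\|=\|W_{\mathcal I}(v-z)\|\le C^2\varepsilon.$$

Now (9) gives $\sigma\le12NpC^2\varepsilon^2$, contrary to (8).

*Step 3: Counting dimensions.* By Step 2, the map $\theta\mapsto(x^i(\theta),w_{\mathcal I\cap\mathcal A_i}(\theta))$ is a submersion at $\theta^0$. Its image has dimension $|J_i|+|\mathcal I\cap\mathcal A_i|$. By (2), it is a semialgebraic function of $(\theta_i,s_i(\theta),u_i(\theta))$. Lemma 7 therefore yields

$$|\mathcal I\cap\mathcal A_i|\le\deg^-(i).$$

Sum over the merged agents. Each arc of $\mathcal I$ is counted twice on the left, and each arc between parts is counted once on the right. Hence $2(p-n)\le m(\mathcal P)$. □

For small budgets, a weaker power law holds without any bound on the complexity.

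**Proposition 10.** For dense problems, Assumptions 1 and 2 imply

$$\varepsilon\ge\frac1{3N}\left(\frac\sigma4\right)^{2m/((3N-2)n)}.$$

*Proof.* Let $r=3N\varepsilon$ and $M=\lceil1/r\rceil$. Draw the entries of $\theta$ independently and uniformly from $\{0,r,\dots,(M-1)r\}$. Fix an equilibrium for each $\theta$ by Lemma 4, and put $Q_e=\lfloor w_e/\sigma\rfloor$. Each $Q_e$ takes at most $4/\sigma$ values.

All solutions $X\theta$ lie in $3\varepsilon\mathbb Z^n$. By Lemma 6, $Q_{\mathcal A_i}$ therefore determines both $X\theta$ and $\theta_i$.

Each arc lies in two of the sets $\mathcal A_i$, so Shearer's entropy inequality (Chung et al., 1986) gives $\sum_iH(Q_{\mathcal A_i}\mid X\theta)\ge2H(Q\mid X\theta)$. Using $H(X\theta)\ge n\log M$, we obtain

$$2m\log\frac4\sigma\ge\sum_iH(Q_{\mathcal A_i})\ge NH(X\theta)+2\big(H(\theta)-H(X\theta)\big)\ge(3N-2)n\log M.$$

The claim follows from $M\ge1/(3N\varepsilon)$. □

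## 6. COMMUNICATION COST

We now combine the bounds. The *optimal error* is the minimum of $\varepsilon_K(\mathcal H,\sigma)$ over the permitted message graphs. Here $K$ is fixed and sufficiently large, and orders are taken as $\sigma\to0$. Order $1$ is always attainable by reporting zero.

We begin with a separate budget for every link.

**Theorem 11.** Consider dense problems under Assumptions 1–3. Let $\mathcal M$ be an undirected multigraph on $\mathcal V$. Each edge carries one scalar per iteration, in a fixed direction chosen by the designer. The optimal error has order

- $1$, if $\mathcal M$ is not $2n$-edge-connected;
- $\sqrt\sigma$, if $\mathcal M$ is $2n$-edge-connected but does not contain $2n$ edge-disjoint spanning trees;
- $\sigma$, if $\mathcal M$ contains $2n$ edge-disjoint spanning trees.

If each edge instead carries one scalar in each direction, the same holds with $n$ in place of $2n$.

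*Proof.* If a cut has fewer than $2n$ edges, then in every orientation one of its sides has in-degree below $n$, and Proposition 5 applies. Otherwise, the orientation theorem of Nash-Williams (1960) gives an orientation satisfying (3), and Proposition 2 applies.

By Tutte (1961) and Nash-Williams (1961), a multigraph has $l$ edge-disjoint spanning trees if and only if every partition $\mathcal P$ has at least $l(|\mathcal P|-1)$ crossing edges. Thus, without $2n$ such trees, every orientation satisfies (7).

With $2n$ trees, assign two to each coordinate and orient them away from and towards a common owner. Proposition 3 then applies. Theorem 9 gives the matching lower bound in both cases.

When each edge is used in both directions, $\deg^-(U)$ is the size of the cut, $m(\mathcal P)$ is twice the number of crossing edges, and one tree serves in both directions. The same argument applies. □

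Next, let only the total cost be limited. For a strongly connected network $\mathcal G=(\mathcal V,\mathcal E)$, we permit any message graph made of at most $m$ copies of its directed links. Let $m_n(\mathcal G)$ be the smallest $m$ for which (3) can be satisfied.

**Corollary 12.** For dense problems under Assumptions 1–3, the optimal error has order $1$ if $m<m_n(\mathcal G)$, order $\sqrt\sigma$ if $m_n(\mathcal G)\le m<2(N-1)n$, and order $\sigma$ if $m\ge2(N-1)n$.

*Proof.* Propositions 2 and 5 give the first threshold. If $m<2(N-1)n$, the partition into single agents satisfies (7). Finally, $\mathcal G$ has spanning trees directed from and to any agent, and $n$ copies of each satisfy the tree condition. Apply Theorem 9 and Proposition 3. □

*Remark 3.* Let $\kappa(\mathcal G)$ be the least total weight of nonnegative link weights that give every directed cut weight at least one. Scaling and rounding up give $n\kappa(\mathcal G)\le m_n(\mathcal G)\le n\kappa(\mathcal G)+|\mathcal E|$. For large $n$, the first threshold is thus essentially given by a linear program.

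Terelius et al. (2011) also point out that sparse dependencies reduce the cost. On a complete network we can say exactly how far.

**Corollary 13.** Let $\mathcal G$ be complete, and let Assumptions 1–3 hold. The optimal error for (1) has order $1$ if $m<\sum_k|S_k|$, order $\sigma$ if $m\ge2\sum_k(|S_k|-1)$, and order $\sqrt\sigma$ in between.

*Proof.* If $m<\sum_k|S_k|=\sum_i|J_i|$, some agent has $\deg^-(i)<|J_i|$, and Proposition 5 applies. One directed cycle through each $S_k$ satisfies the path condition. One star on each $S_k$, used in both directions, satisfies the tree condition. The remaining lower bounds follow from Theorem 9 with the partition into single agents. □

## 7. EXAMPLES

The examples concern dense problems under Assumptions 1–3.

### 7.1 Line Graph

Condition (3) requires $n$ scalars in each direction on every link. For the line of 15 agents in Terelius et al. (2011), both thresholds therefore equal $28n$. With one scalar fewer than the dual algorithm uses, the error stays bounded away from zero.

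### 7.2 Circular Graph

Closing the line into a circle lowers the first threshold to $15n$ and leaves the second at $28n$. Every budget from $15n$ to $28n-1$ gives an optimal error of order $\sqrt\sigma$.

On a directed circle with $b$ scalars per link, the thresholds are $b=n$ and $b=\lceil2(N-1)n/N\rceil$. To attain the second, let agent $2k \bmod N$ own coordinate $k$. Its two trees omit the links into and out of the owner, respectively. The $2n$ omissions then follow each other around the circle, so each link carries at most $2n-\lfloor2n/N\rfloor$ scalars.

### 7.3 Petersen Graph

Let $n=3$ and send one scalar in each direction on every edge. The graph is 3-edge-connected, so the coded primal algorithm has error $O(\sqrt\sigma)$ with 30 scalars. Giving each coordinate its own strongly connected subgraph requires at least 33, since there is no Hamiltonian cycle. Any error of smaller order than $\sqrt\sigma$ requires 54.

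## 8. CONCLUSIONS

For dense, smooth, strongly convex problems and algorithms satisfying Assumptions 1–3, the cost $2(N-1)n$ of dual decomposition is the least that permits an error of smaller order than $\sqrt\sigma$. Below this cost, a coded primal algorithm has the optimal order whenever the error can vanish with $\sigma$ at all.

Three questions remain open. Our constants are not explicit in $N$ or $K$. For a prescribed directed message graph, we have not determined the order when (3) holds, no partition satisfies (7), and the tree condition fails. Finally, without Assumption 3, we only place the best exponent of $\sigma$ on a circle with $Nn$ scalars between $1/2$ and $2N/(3N-2)$.
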